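# Lower bounds and the value of asymmetric truncation in high dimensional expectile regression with heavy tails and extreme levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust expectile regression of Zhao, Yan and Zhang truncates positive and negative residuals at two different thresholds. We study what the second threshold gains. The model is $q$-sparse in dimension $p$, the covariates are sub-Gaussian, and the conditional error tails are bounded by two normalized integrable envelopes. The level $\alpha\le 1/2$ may tend to zero, subject to $d=q\log(ep/q)\le c\alpha n$.

With the $\ell_1$ penalty and thresholds in the ratio $(1-\alpha):\alpha$, tuned from $q$ and the envelopes, the estimator attains an explicit rate. This rate is minimax at confidence $1-e^{-4d}$, and minimax up to a factor $\sqrt{\log(en/d)}$ at fixed confidence. At fixed confidence, equal thresholds attain it up to the factor $G=\min\{\alpha^{-1/3},\sqrt d\}$.

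This factor is sharp when $G$ and $p/q$ are large and $dG^2\log(1/\alpha)\le\alpha n$. We construct one distribution under which every $\ell_1$-penalized symmetric robustification, however it is tuned, loses the factor $G$ in $\ell_2$ or normalized $\ell_1$ error.

## 1. Introduction

Expectile regression goes back to Aigner et al. (1976) and Newey and Powell (1987). It weights positive and negative squared residuals by $\alpha$ and $1-\alpha$, and fits at different levels reveal heterogeneity (Gu and Zou, 2016). Levels close to 0 or 1 are of particular interest in risk measurement (Daouia et al., 2018). By reflection we assume $\alpha\le1/2$ throughout.

The squared loss is sensitive to heavy tails. For the mean, Fan et al. (2017) and Sun et al. (2020) replace it by a Huber loss with a diverging threshold. Matching upper and lower bounds for mean regression under conditional moment conditions have recently been given by Tajdini et al. (2026) and Li and Neykov (2026). For expectiles, Zhao et al. (2019) introduced a Huber-type loss with separate upper and lower thresholds, and obtained the rate $\sqrt{q\log p/n}$ under $k>2$ moments. Man et al. (2024) reached this rate with two moments and a single threshold, using a loss of the M-quantile form of Breckling and Chambers (1988).

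Both expectile analyses treat the level as fixed, and their bounds grow like $1/\alpha$. Moreover, the theory of Zhao et al. (2019) depends on the thresholds only through the smaller and the larger of their magnitudes, so it shows no benefit from making them different. This leaves open how far the dependence on $\alpha$ can be improved, and whether the second threshold is ever needed.

In this paper we address both questions for sub-Gaussian covariates and errors with given tail envelopes, when $d\le c\alpha n$.

* Thresholds in the ratio $(1-\alpha):\alpha$ are minimax at high confidence for every pair of envelopes, and minimax up to a logarithmic factor at fixed confidence.
* Under $k>2$ moments, the factor $1/\alpha$ improves to $\alpha^{-k/(2k-2)}$. It improves no further as long as the resulting rate is below $1/\sqrt{\log(en/d)}$.
* At fixed confidence, equal thresholds cost at most a factor $\min\{\alpha^{-1/3},\sqrt d\}$ relative to our rate. For large enough $n$ and $p/q$ this cost is attained, in $\ell_2$ or normalized $\ell_1$ error. Replacing Huber's function by another even function of the same type does not avoid it.

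Several ingredients are borrowed. Clipping an estimating function is classical (Hampel et al., 1986; Catoni, 2012), and our equation for the threshold resembles that of Wang et al. (2021). The upper bounds use the small-ball method of Mendelson (2015) and, like Bellec et al. (2018), control the largest coordinates of the gradient jointly. The minimax bound extends to regression, uniformly in $\alpha$, the kind of two-point arguments given for a scalar mean by Devroye et al. (2016) and Dang et al. (2023). Treating all penalty levels by comparing noise with shrinkage follows an idea of Bellec (2018).

Section 2 describes the losses and estimators, Section 3 states the main results, and Section 4 evaluates them for power tails. The proofs are in the Appendix.

## 2. Methodology

### 2.1 Robust Asymmetric Losses

Write $\ell(u)=\alpha u_+-(1-\alpha)u_-$. An integrable variable $Y$ has $\alpha$-expectile $z$ when $\mathbb E\ell(Y-z)=0$. For $C_l<0<C_u$, the loss $\psi_\alpha(u;C_u,C_l)$ of Zhao et al. (2019) vanishes at zero and has derivative
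$$\psi_\alpha'(u;C_u,C_l)=2\ell\big(\max\{C_l,\min\{u,C_u\}\}\big).$$
We call the thresholds *equal* if $C_u=-C_l$, and *balanced* if, for some $\tau>0$,
$$C_u=\tau/\alpha,\qquad C_l=-\tau/(1-\alpha).\tag{2.1}$$
Equal thresholds clip the residual $u$ symmetrically. Balanced thresholds clip the score $\ell(u)$ symmetrically, at $\pm\tau$.

**Definition 2.1.** A *symmetric robustification* is a loss $|\alpha-\mathbb I(u<0)|\rho(u)$. Here $\rho$ is even and convex with $\rho(0)=0$, and on $(0,\infty)$ it is differentiable with $\rho'(u)/u$ positive and nonincreasing.

This class contains $\psi_\alpha$ with equal thresholds. It also contains the pseudo-Huber and smoothed Huber examples of Man et al. (2024), and the losses with $\rho(u)=|u|^k$ for $1\le k\le2$.

### 2.2 Regularized Framework

We observe $n$ independent copies of $(\mathbf x,Y)\in\mathbb R^p\times\mathbb R$ with
$$Y=\mathbf x'\beta^*+\epsilon,\qquad \mathbb E[\ell(\epsilon)\mid\mathbf x]=0,\qquad \|\beta^*\|_0\le q,\tag{2.2}$$
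where $1\le q\le p$. Put $d=q\log(ep/q)$. Our upper bounds concern any minimizer $\hat\beta$ of
$$\mathcal L_n(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L_n(\beta)=\frac1n\sum_{i=1}^n\psi_\alpha(Y_i-\mathbf x_i'\beta;C_u,C_l).\tag{2.3}$$

The lower bound for symmetric robustifications also covers folded concave penalties $\sum_jP_\lambda(|\beta_j|)$ with
$$(\lambda-\mu t)_+\le P_\lambda'(t)\le\lambda\qquad(t>0).\tag{2.4}$$
The Lasso has $\mu=0$, while SCAD and MCP have $\mu>0$. A *stationary point* is a solution of the first-order subgradient equations of the penalized problem.

To record the $\ell_2$ and $\ell_1$ errors together, we write
$$E_m(\hat\beta)=\max\big\{\|\hat\beta-\beta^*\|_2,\ \|\hat\beta-\beta^*\|_1/\sqrt m\big\}.$$

## 3. Main Results

Fix $0<\kappa_l\le1\le\kappa_0$ and $M\ge2$. A pair of *envelopes* consists of nonincreasing integrable functions $U,L:(0,1]\to[1,\infty)$ with $\int_0^1U\le M$. They are upper quantile functions. The normalization means that errors are measured in units comparable to the mean of the upper envelope, and that errors smaller than one unit are unconstrained. Below, $|\cdot|$ applied to a subset of $(0,1]$ is Lebesgue measure.

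**Condition 3.1.** $\lambda_{\min}(\mathbb E\mathbf x\mathbf x')\ge\kappa_l$, and $\mathbb P(|\mathbf x'v|>u)\le2\exp\{-u^2/(2\kappa_0^2)\}$ for all unit vectors $v$ and all $u>0$.

**Condition 3.2.** Almost surely, for all $u>0$,
$$\mathbb P(\epsilon>u\mid\mathbf x)\le|\{U>u\}|,\qquad \mathbb P(\epsilon<-u\mid\mathbf x)\le|\{L>u\}|.$$

Let $\mathcal P$ be the class of distributions satisfying (2.2) and both conditions. The letters $c,K,A$ denote positive constants that depend only on $\kappa_l,\kappa_0,M$ and may change from one occurrence to the next. In particular, $\alpha$, $U$ and $L$ may vary with $n$.

Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. Define $\pi_\alpha\in(0,\alpha]$ by $\int_0^{\pi_\alpha}L=\alpha$. For $s>0$, define the threshold $\tau=\tau(s)$ and the rate $r(s)$ by
$$\int_0^1H\Big(\frac{\alpha U}{\tau}\Big)+\int_0^{\pi_\alpha}H\Big(\frac L\tau\Big)=s,\qquad r(s)=\frac{s\,\tau(s)}\alpha.\tag{3.1}$$
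The left side of the equation is continuous and strictly decreasing from $\infty$ to $0$ in $\tau$, so $\tau(s)$ is unique. Only the outer part of the lower envelope enters, because (2.2) forces $\mathbb E[\epsilon_-\mid\mathbf x]=O(\alpha)$.

**Theorem 3.1 (Balanced Thresholds).** Let $d/n\le\eta\le c\alpha$. Use (2.1) with $\tau=\tau(\eta)$, and take $\lambda=A\eta\tau/\sqrt q$. Under every distribution in $\mathcal P$, with probability at least $1-e^{-4n\eta}$,
$$E_q(\hat\beta)\le K\,r(\eta).$$

**Theorem 3.2 (Minimax Lower Bound).** For every pair of envelopes and every estimator $\tilde\beta$, the following hold.

(a) For $0<s\le1$,
$$\sup_{\mathcal P}\mathbb P\{\|\tilde\beta-\beta^*\|_2\ge c\,r(s)\}\ge\tfrac14e^{-ns}.$$

(b) If $\eta=d/n\le1/2$, then
$$\sup_{\mathcal P}\mathbb P\{\|\tilde\beta-\beta^*\|_2\ge c\,\underline r\}\ge\tfrac15,\qquad \underline r=\inf_{\eta\le s\le1}\frac{r(s)}{\sqrt{\min\{q,\log(es/\eta)\}}}.$$

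Part (a) shows that Theorem 3.1 is optimal at its own confidence level for all envelopes. It also shows that no estimator has vanishing error uniformly with probability $1-c_1e^{-c_2n}$, the probability stated in Theorem 3.3 of Zhao et al. (2019).

Since $r$ is nondecreasing, part (b) is within a factor $\sqrt{\min\{q,\log(e/\eta)\}}$ of $r(\eta)$. The factor is bounded when $q$ is bounded, and it disappears in the examples of Section 4. We do not remove it for general envelopes. Up to this factor, the three-dimensional search over $(\lambda,C_u,C_l)$ in Zhao et al. (2019) can be restricted to the plane (2.1) without losing the best worst-case rate.

We next force the thresholds to be equal. Put
$$G=\min\{\alpha^{-1/3},\sqrt d\}.$$

**Theorem 3.3 (Equal Thresholds).** Let $\eta=d/n\le c\alpha$ and $\tau=\tau(\eta)$. Take $C_u=-C_l=\tau/(\alpha G)$ and $\lambda=AG\eta\tau/\sqrt q$. Under every distribution in $\mathcal P$, with probability at least $0.9$,
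$$E_q(\hat\beta)\le K\,G\,r(\eta).$$
If $\int_0^1U^2\le M$, the choice $C_u=-C_l=\tau$ and $\lambda=A\eta\tau/\sqrt q$ gives the same bound without $G$.

The cube root arises as follows. Balanced thresholds differ by a factor of about $1/\alpha$. Lowering the upper one by a factor $\gamma$ multiplies the bias bound by $\gamma$. The lower one must then move outward by a factor $1/(\alpha\gamma)$, which multiplies the bound on the standard deviation by $(\alpha\gamma)^{-1/2}$. The two costs agree at $\gamma=\alpha^{-1/3}$. Our main result shows that this compromise cannot be avoided.

**Theorem 3.4 (Lower Bound for Symmetric Robustifications).** Let $\eta=d/n$, and suppose that
$$G\ge K,\qquad p\ge Kq,\qquad \eta\, G^2\log(1/\alpha)\le\alpha.$$
Let $m\ge q$ be the largest integer at most $p$ with $m\log(ep/m)\le\alpha n$. There are envelopes with
$$\sqrt{\eta/\alpha}\le r(\eta)\le3\sqrt{\eta/\alpha},$$
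and one distribution in $\mathcal P$, for which the following event has probability at least $0.9$. For every symmetric robustification, every $\lambda\ge0$ and every penalty (2.4) with $\mu\le\alpha\rho'(1)$, every stationary point satisfies
$$E_q(\hat\beta)\ge E_m(\hat\beta)\ge c\,G\,r(\eta).$$
If $p\ge Kq$ is replaced by $q=p$, the same conclusion holds for unpenalized estimators, and then $E_m$ is the $\ell_2$ error.

The event is simultaneous over losses and penalties, so it covers cross-validation and any other data-driven choice. For a penalized estimator with at most $m-q$ nonzero coefficients, $E_m$ is again the $\ell_2$ error. We do not claim a pure $\ell_2$ bound for denser solutions. The restriction on $\mu$ has the same order as the requirement in Zhao et al. (2019) that the curvature of the loss dominate the concavity of the penalty.

When $d\ge\alpha^{-2/3}$, the comparison on this distribution is explicit. Balanced thresholds give error $O(\alpha^{-1/2}\sqrt{d/n})$, while all the estimators in Theorem 3.4 have error at least of order $\alpha^{-5/6}\sqrt{d/n}$.

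## 4. Examples

In this section $\eta=d/n$, and constants may also depend on the tail indices. Write $\theta_k=1-1/\min\{k,2\}$.

**Corollary 4.1 (Power Tails and Moments).** Assume (2.2), Condition 3.1 and $\eta\le c\alpha$. Suitably tuned balanced thresholds give $E_q(\hat\beta)\le KR$ with probability at least $0.9$ in each of the following cases.

(a) For $u\ge1$, $\mathbb P(\epsilon>u\mid\mathbf x)\le u^{-a}$ and $\mathbb P(\epsilon<-u\mid\mathbf x)\le u^{-b}$, where $a,b\in(1,\infty)\setminus\{2\}$, and
$$R=\eta^{\theta_a}+\min\big\{1,\ \eta/\alpha^{b/(b-1)}\big\}^{\theta_b}.$$

(b) $\mathbb E[|\epsilon|^k\mid\mathbf x]\le2$ for some $k>2$, and
$$R=\sqrt{\frac{q\log(ep/q)}{n\,\alpha^{k/(k-1)}}}.$$

In both cases, if $R\le1/\sqrt{\log(e/\eta)}$, then $R$ is the minimax $\ell_2$ rate at confidence $0.9$.

Case (b) is the setting of Zhao et al. (2019), with the moment bound normalized. The effective sample size there is $n\alpha^{k/(k-1)}$, compared with $n\alpha^2$ in the earlier bounds. By the last part of Theorem 3.3, equal thresholds also attain this rate. The second threshold therefore improves worst-case rates only beyond that setting. The next result shows that it does so already for fixed Pareto envelopes.

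**Corollary 4.2 (A Polynomial Gap).** In case (a), let $1<a<b<2$, $p\ge Kq$, $\sqrt n\le d\le cn$ and $\alpha=\eta^{1/a-1/b}$. The minimax rate is $\eta^{1-1/a}$. Under one distribution in the class, with probability at least $0.9$, all the penalized estimators of Theorem 3.4 satisfy
$$E_m(\hat\beta)\ge c\,\alpha^{-(a-1)(2-b)/(2a-b)}\,\eta^{1-1/a}.$$

## 5. Appendix

For $g\in\mathbb R^p$ let $\|g\|_{(q)}=\max_{|J|=q}\|g_J\|_2$. Separating the $q$ largest entries of $g$ gives
$$|g'\Delta|\le\|g\|_{(q)}\big(\|\Delta\|_2+\|\Delta\|_1/\sqrt q\big).\tag{5.1}$$
Taking a $1/2$-net on each support gives a set $\mathcal N$ of at most $\binom pq5^q\le e^{3d}$ unit vectors with $\|g\|_{(q)}\le2\max_{v\in\mathcal N}g'v$. Hence, for fixed numbers $w_i$ and independent random signs $\varsigma_i$, the sub-Gaussian maximal inequality yields
$$\mathbb E\Big\|\sum_i\varsigma_iw_i\mathbf x_i\Big\|_{(q)}\le K\sqrt d\,\|w\|_2.\tag{5.2}$$
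We also use the following facts, valid for $t\ge0$, $h\ge1$ and $0<y\le1$:
$$H(t)=2\int_0^1(t-u)_+\,du,\qquad hH(t)\le H(ht)\le h^2H(t),\qquad (t-y)_+\le\frac{H(t)}{2y}.\tag{5.3}$$

**Lemma 5.1.** (i) The function $r(s)$ is nondecreasing, $r(s)/\sqrt s$ is nonincreasing, and
$$\min\{1,\sqrt{s/\pi_\alpha}\}\le r(s)\le4M.$$
In particular, $\tau(s)\ge\sqrt{\alpha/s}$ for $s\le\alpha$.

(ii) Under every distribution in $\mathcal P$, $\mathbb E[H(\ell(\epsilon)/\tau(s))\mid\mathbf x]\le M^2s$.

**Proof.** (i) Let $\Gamma(\tau)$ be the sum of the integrals in (3.1). By (5.3), $\tau\Gamma(\tau)$ is nonincreasing and $\tau^2\Gamma(\tau)$ is nondecreasing. This gives both monotonicity claims. Since $H(t)\le2|t|$, we have $r(s)\le2(M+1)\le 4M$.

Jensen's inequality gives $s\ge\pi_\alpha H(\alpha/(\pi_\alpha\tau))$. For $s\le\pi_\alpha$ this implies $r(s)\ge\sqrt{s/\pi_\alpha}$, and monotonicity covers larger $s$. The last claim follows from $\pi_\alpha\le\alpha$.

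(ii) We argue conditionally on $\mathbf x$. The positive part of $\epsilon$ contributes at most $\int_0^1H(\alpha U/\tau)$. The variable $Z=(1-\alpha)\epsilon_-$ is stochastically dominated by $L$, and $\mathbb EZ=\alpha\mathbb E\epsilon_+\le\alpha M$. For $y\ge0$ put $w=\mathbb P(Z>My)$. Considering $w\le\pi_\alpha$ and $w>\pi_\alpha$ separately, we get
$$\mathbb E(Z-My)_+\le\min\Big\{\int_0^wL,\ \alpha M\Big\}-Myw\le M\int_0^{\pi_\alpha}(L-y)_+.$$
Integrating over $y\in(0,\tau)$ and using (5.3) gives $\mathbb EH(Z/(M\tau))\le\int_0^{\pi_\alpha}H(L/\tau)$. Finally, $H(Z/\tau)\le M^2H(Z/(M\tau))$. ∎

**Lemma 5.2.** Let $d/n\le\eta\le c\alpha$ and $C=\min\{C_u,|C_l|\}\ge\tau(\eta)$. Outside an event of probability $e^{-5n\eta}$, the inequalities
$$2\|\nabla\mathcal L_n(\beta^*)\|_{(q)}\le\lambda\sqrt q\le c\,\alpha C,\qquad\lambda>0,$$
imply $E_q(\hat\beta)\le K\lambda\sqrt q/\alpha$.

**Proof.** For unit vectors $v$ with $\|v\|_1\le5\sqrt q$, put
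$$B(v)=\frac1n\sum_i\mathbb I(|\epsilon_i|\le4M)\min\{|\mathbf x_i'v|,1\}.$$
Since $\mathbb E[|\epsilon|\mid\mathbf x]\le2M$, the indicator has conditional mean at least $1/2$. Condition 3.1 and the Paley–Zygmund inequality then give $\mathbb EB(v)\ge2c_1$ for a constant $c_1>0$.

By symmetrization, contraction, (5.1) and (5.2), we have $\mathbb E\sup_v|B(v)-\mathbb EB(v)|\le K\sqrt\eta$. As $\eta$ is small, the bounded differences inequality gives $\inf_vB(v)\ge c_1$ outside an event of probability $e^{-5n\eta}$.

Let $\Delta=\hat\beta-\beta^*$, rescaled to have norm $C/2$ if it is longer than that. By convexity, the objective (2.3) is no larger at $\beta^*+\Delta$ than at $\beta^*$. Let $D\ge0$ be the remainder in the first-order expansion of $\mathcal L_n(\beta^*+\Delta)$ about $\beta^*$. By (5.1),
$$D\le\tfrac\lambda2\big(\sqrt q\|\Delta\|_2+\|\Delta\|_1\big)+\lambda\big(2\sqrt q\|\Delta\|_2-\|\Delta\|_1\big)=\tfrac\lambda2\big(5\sqrt q\|\Delta\|_2-\|\Delta\|_1\big).$$
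Thus $\|\Delta\|_1\le5\sqrt q\|\Delta\|_2$.

Lemma 5.1 gives $C\ge\sqrt{\alpha/\eta}\ge8M$, and $\psi_\alpha''\ge2\alpha$ almost everywhere on $(-C,C)$. Therefore
$$D\ge\frac\alpha n\sum_i\mathbb I(|\epsilon_i|\le4M)\min\{|\mathbf x_i'\Delta|,C/2\}^2\ge\alpha c_1^2\|\Delta\|_2^2.$$
The two bounds on $D$ give $\|\Delta\|_2\le K\lambda\sqrt q/\alpha<C/2$. So no rescaling took place, and the claim follows. ∎

**Lemma 5.3.** Let $\eta\ge d/n$ and $\tau=\tau(\eta)$. Let $\xi$ be a function of $\epsilon$ with $|\xi|\le\min\{|\ell(\epsilon)|,\tau\}$. Outside an event of probability $e^{-5n\eta}$,
$$\Big\|\frac1n\sum_i\xi_i\mathbf x_i-\mathbb E\xi\mathbf x\Big\|_{(q)}\le K\eta\tau.$$

**Proof.** Lemma 5.1 gives $\mathbb E[\xi^2\mid\mathbf x]\le M^2\eta\tau^2$. So for unit $v$ and integers $j\ge2$,
$$\mathbb E|\xi\mathbf x'v|^j\le M^2\eta\tau^j\,\mathbb E|\mathbf x'v|^j\le\tfrac{j!}2(K\eta\tau^2)(K\tau)^{j-2}.$$
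Apply Bernstein's inequality with failure probability $e^{-8n\eta}$, and take a union bound over $\mathcal N$. ∎

**Proof of Theorem 3.1.** We have $\nabla\mathcal L_n(\beta^*)=-\frac2n\sum_i\xi_i\mathbf x_i$, where $\xi$ is $\ell(\epsilon)$ clipped at $\pm\tau$. By (2.2), (5.3) and Lemma 5.1,
$$|\mathbb E[\xi\mid\mathbf x]|\le\mathbb E[(|\ell(\epsilon)|-\tau)_+\mid\mathbf x]\le M^2\eta\tau/2.$$
Hence $\|\mathbb E\xi\mathbf x\|_2\le K\eta\tau$, and Lemma 5.3 bounds $\|\nabla\mathcal L_n(\beta^*)\|_{(q)}$ by $K\eta\tau$. Choose $A$ large and then $c$ small, so that Lemma 5.2 applies. It gives $E_q\le K\eta\tau/\alpha=Kr(\eta)$. The failure probability is at most $2e^{-5n\eta}\le e^{-4n\eta}$. ∎

**Proof of Theorem 3.3.** Let $C=\tau/(\alpha G)$, so that $\tau\le C\le\tau/\alpha$. By Lemma 5.1 and Markov's inequality,
$$\mathbb P(\epsilon_->u\mid\mathbf x)\le\frac{M^2\eta}{H(u/(2\tau))}\le\frac{4M^2\eta\tau}u\qquad(u\ge\tau).\tag{5.4}$$
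Put $C'=\min\{C,400M^2d\tau\}$. Checking the two cases in the definition of $G$ shows that $\tau\le C'\le400M^2G^2\tau$. By (5.4), with probability at least $0.99$,
$$\nabla\mathcal L_n(\beta^*)=-\frac2n\sum_i\xi_i\mathbf x_i,\qquad \xi=\ell\big(\max\{-C',\min\{\epsilon,C\}\}\big).$$

The variable $\xi$ is $\ell(\epsilon)$ clipped above at $\tau/G$ and below at $-(1-\alpha)C'\le-\tau/2$. So (5.3) gives
$$|\mathbb E[\xi\mid\mathbf x]|\le M^2\eta\tau(G/2+1).$$

Write $\xi=\tilde\xi-(1-\alpha)\zeta$ with $\zeta=(\min\{\epsilon_-,C'\}-\tau)_+$. Lemma 5.3 applies to $\tilde\xi$.

To handle $\zeta$, use (5.4) and the conditional quantile transform. On an enlarged probability space, $\zeta\le W$ for a variable $W\in[0,C']$ that is independent of $\mathbf x$ and satisfies $\mathbb P(W>u)\le4M^2\eta\tau/(u+\tau)$. Hence
$$\mathbb EW^2\le8M^2\eta\tau C'\le KG^2\eta\tau^2.$$
Symmetrization, the contraction principle for norms and (5.2) now give
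$$\mathbb E\Big\|\frac1n\sum_i\zeta_i\mathbf x_i-\mathbb E\zeta\mathbf x\Big\|_{(q)}\le\frac2n\,\mathbb E\Big\|\sum_i\varsigma_iW_i\mathbf x_i\Big\|_{(q)}\le K\sqrt{\eta\,\mathbb EW^2}\le KG\eta\tau.$$

By Markov's inequality, these bounds together give $\|\nabla\mathcal L_n(\beta^*)\|_{(q)}\le KG\eta\tau$ with probability at least $0.95$. Also, $\lambda\sqrt q/(\alpha C)=AG^2\eta\le A\eta/\alpha$ is small. Lemma 5.2 proves the first claim.

For the second claim, take $C=\tau$. Lemma 5.3 then applies to the whole score. Its conditional mean is at most $\alpha M/\tau+M^2\eta\tau$ in absolute value, and $\alpha/\tau\le\eta\tau$ by Lemma 5.1. We conclude as in Theorem 3.1. ∎

**Lemma 5.4.** Let $c_0=1/(2000M^2)$. There is a law $Q_0$ with the following property. For each $s\in(0,1]$ and $|z|\le c_0r(s)$ there is a law $Q_{z,s}$, equal to $Q_0$ when $z=0$, such that:

* if $Y\sim Q_{z,s}$, then $Y-z$ has expectile zero and obeys the tail bounds of Condition 3.2;
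* $dQ_{z,s}/dQ_0\le2$ and $\mathrm{KL}(Q_{z,s}\|Q_0)\le s\,z^2/(c_0r(s))^2$.

**Proof.** Let $V$ be uniform on $(0,1)$. Define $Q_0$ as a mixture of three components:

* $U(V)/2$, with weight $(1-\alpha)/(4\int_0^1U)$;
* $-L(\pi_\alpha V)/2$, with weight $\pi_\alpha/4$;
* the law with masses $1-\alpha$ at $1/2$ and $\alpha$ at $-1/2$, with the remaining weight.

Then $\mathbb E_0\ell(Y)=0$, $|Y|\ge1/2$ and $Q_0(Y<0)\le2\alpha$.

Suppose a law has density at most 2 with respect to $Q_0$, and $|z|\le1/4$. Then $Y-z$ obeys the tail bounds. Indeed, these are vacuous for $u<1$. For $u\ge1$ only the first two components contribute, and $U/2+1/4\le U$ and $L/2+1/4\le L$.

Let $\tau=\tau(s)$. The first two components with (5.3) give a lower bound, and Lemma 5.1(ii) gives an upper bound:
$$s/(64M)\le\mathbb E_0H(\ell(Y)/\tau)\le M^2s.$$
Let $f$ be $\ell(Y)/\tau$ clipped at $\pm1$. Then $\mathbb E_0f^2\le M^2s$ and $\mathbb E_0[f\ell(Y)]\ge\tau s/(128M)$.

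For $|\vartheta|\le1/2$, tilt $Q_0$ by the density $1+\vartheta(f-\mathbb E_0f)\in[0,2]$, and put
$$z(\vartheta)=\frac{\vartheta\,\mathbb E_0[f\ell(Y)]}{\mathbb E_\vartheta|\alpha-\mathbb I(Y<0)|}.$$
If $|z(\vartheta)|\le1/4$, subtracting it does not change the sign of $Y$, so it is the expectile of the tilted law. The denominator is at most $6\alpha$, which gives $|z(\vartheta)|\ge|\vartheta|\,r(s)/(768M)$.

By continuity, every $z$ with $|z|\le c_0r(s)\le1/4$ equals $z(\vartheta)$ for some $|\vartheta|\le768M|z|/r(s)$. The divergence of the corresponding law from $Q_0$ is at most its $\chi^2$-divergence, which is at most $\vartheta^2M^2s$. ∎

**Proof of Theorem 3.2.** Let $\mathbf x$ have independent Rademacher coordinates.

(a) Compare $\beta=0$ with $\beta=(c_0r(s),0,\dots,0)'$, taking $Y\mid\mathbf x\sim Q_{\mathbf x'\beta,s}$ in both cases. The divergence between the samples is at most $ns$. Every test therefore has maximal error probability at least $e^{-ns}/4$ (Tsybakov, 2009, Theorem 2.2).

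(b) If $d$ is bounded by a constant, apply (a) with $s=1/(10n)$ and use Lemma 5.1(i).

Otherwise, the sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10), applied with sparsity $\min\{q,\lfloor p/4\rfloor\}$, gives a $1/2$-separated set $\mathcal V$ of $q$-sparse unit vectors with $\log|\mathcal V|\ge cd$. For a small constant $\delta\le1/2$, set $\beta_v=c_0\delta\,\underline r\,v$. As reference law for $Y$, independent of $\mathbf x$, we take
$$\bar Q=(1-\nu)Q_0+\frac\nu3\sum_{j\in\mathbb Z}2^{-|j|}Q_0(\cdot-c_0j),\qquad\nu=\delta^2\eta.$$
Given $\mathbf x$, write $z=\mathbf x'\beta_v$, $Z=|\mathbf x'v|\le\sqrt q$ and $s=\eta e^{\delta^2Z^2}$. We define the conditional law of $Y$ in two cases.

*Case $s\le1$.* The definition of $\underline r$ gives $r(s)\ge\underline r\max\{1,\delta Z\}$. So we may take $Y\sim Q_{z,s}$. Its divergence from $\bar Q$ is at most $s\delta^2Z^2+2\nu$.

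*Case $s>1$.* Write $z=c_0j+z_0$ with $j$ an integer, $|j|\le4MZ$ and $|z_0|\le c_0\le c_0r(1)$. Take $Q_{z_0,1}$ shifted by $c_0j$. Its divergence from $\bar Q$ is at most $\log(6\cdot2^{|j|}/\nu)$. In this case $\delta^2Z^2>\log(1/\eta)\ge\log2$. Hence the divergence is at most $KZ^2$, and therefore at most $Ks\delta^2Z^4$.

The resulting distribution lies in $\mathcal P$ and has parameter $\beta_v$. Since $\mathbb E[(Z^2+Z^4)e^{Z^2/4}]\le K$, the divergence of the whole sample from the reference is at most $K\delta^2n\eta=K\delta^2d$. For small $\delta$ and large $d$, Fano's inequality gives error probability at least $1/2$. ∎

The next lemma is the construction behind Theorem 3.4.

**Lemma 5.5.** There are absolute constants $K_0\ge1$ and $c>0$ for which the following holds. Let $\eta=d/n\le\alpha\le1/4$ and $T\ge2$, and suppose that
$$\pi_uT\le1,\qquad\pi_lT\le\alpha,\qquad n\min\{\pi_u,\pi_l\}\ge K_0.$$
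Assume $p\ge K_0q$ in the penalized case and $q=p\ge K_0$ in the unpenalized case.

There is a distribution satisfying (2.2) and Condition 3.1, with $\epsilon\in\{\pm1,\pm T\}$, $\mathbb P(\epsilon=T\mid\mathbf x)\le\pi_u$ and $\mathbb P(\epsilon=-T\mid\mathbf x)\le\pi_l$. Under it, with probability at least $0.9$, all the stationary points in Theorem 3.4 satisfy
$$E_m(\hat\beta)\ge cB,\qquad B=\min\Big\{T\pi_u,\ \frac{T\sqrt{\eta\pi_l}}\alpha,\ \frac1{\sqrt{\log(1/\alpha)}}\Big\}.$$

**Proof.** *Step 1: the distribution.* Let $x_1$ be Rademacher. Let $x_2,\dots,x_p$ be independent standard Gaussians, independent of $(x_1,\epsilon)$. The conditional law of $\epsilon$ is as follows.

| | mass at $T$ | mass at $-T$ | mass at $-1$ | mass at $1$ |
|---|---|---|---|---|
| $x_1=1$ | $\pi_u$ | $0$ | $\alpha(1-\pi_u+\pi_uT)$ | the rest |
| $x_1=-1$ | $0$ | $\pi_l$ | $\alpha(1-\pi_l)-(1-\alpha)\pi_lT$ | the rest |

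The hypotheses make all masses nonnegative, and both rows have expectile zero. Also $\mathbb P(\epsilon<0)\le2\alpha$, $\mathbb P(\epsilon=-1)\ge\alpha/2$ and $\mathbb P(\epsilon=1)\ge1/4$.

Put $R=c_2B$, where $c_2$ is a small absolute constant. In the penalized case, let $\beta^*_j=2R/\sqrt q$ on $S=\{2,\dots,q+1\}$ and $\beta^*_j=0$ elsewhere. In the unpenalized case, let $\beta^*=0$.

Divide the objective by $\rho'(1)$, so that $\rho'(1)=1$ and $\mu\le\alpha$. Then $t=\rho'(T)$ lies in $[1,T]$. The score at $\beta^*$ is $\xi=\xi^{(0)}+t\xi^{(1)}$, where
$$\xi^{(0)}=\ell(\epsilon)\mathbb I(|\epsilon|=1),\qquad\xi^{(1)}=T^{-1}\ell(\epsilon)\mathbb I(|\epsilon|=T).$$
Put
$$g=\frac1n\sum_i\xi_i\mathbf x_i,\qquad \sigma=\frac1n\Big(\sum_i\xi_i^2\Big)^{1/2}.$$
The loss enters these quantities only through $t$. None of the events below depends on the loss or the penalty.

*Step 2: the gradient at $\beta^*$ is large.* For large $K_0$, with probability at least $0.99$, the count of each of the four error values is within a factor 2 of its mean. Then $\sigma^2\ge\mathbb E\xi^2/(2n)$, and the set $N=\{i:\epsilon_i<0\}$ has at most $4\alpha n$ elements.

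By Chebyshev's inequality, with probability at least $0.98$, the sample means of $x_1\xi^{(0)}$ and $x_1\xi^{(1)}$ are both within ten standard errors of their expectations. It follows that $|g_1-\mathbb Ex_1\xi|\le20\sigma$ for every $t$. Since $\xi=\ell(\epsilon)-(T-t)\xi^{(1)}$, we have
$$|\mathbb Ex_1\xi|=\tfrac12\{\alpha\pi_u+(1-\alpha)\pi_l\}(T-t),\qquad\sigma\sqrt d\ge c\,t\sqrt{\eta\pi_l}.\tag{5.5}$$

Now condition on $(x_{i1},\epsilon_i)_{i\le n}$. The vectors $(\xi_i^{(0)})_i$ and $(\xi_i^{(1)})_i$ have disjoint supports. Thus, for $j\ge2$,
$$g_j=\sigma(Z_j\cos\omega+Z_j'\sin\omega),$$
where the $Z_j,Z_j'$ are independent standard Gaussians that do not depend on $t$, and $\omega\in[0,\pi/2]$.

In the penalized case, the event $\min\{Z_j,Z_j'\}\ge\frac12\sqrt{\log(p/q)}$ has probability at least $\sqrt{q/p}$ when $K_0$ is large. So with probability at least $0.99$ it occurs for at least $q$ indices. With probability at least $0.99$ we also have $\sum_{j\in S}(Z_j^2+Z_j'^2)\le200q$. For every $t$, therefore,
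$$\|g\|_{(q)}\ge\tfrac12\sigma\sqrt{q\log(p/q)},\qquad\|g_S\|_2\le15\sigma\sqrt q.\tag{5.6}$$
In the unpenalized case, with probability at least $0.99$, at least $p/50$ indices have $\min\{Z_j,Z'_j\}\ge1$.

In both cases $\|g\|_{(q)}\ge c\,\sigma\sqrt d$ and $\|g\|_{(q)}\ge|g_1|$. Since $|\mathbb Ex_1\xi|\le|g_1|+20\sigma$, (5.5) yields
$$\|g\|_{(q)}\ge c\big\{\alpha\pi_u(T-t)+t\sqrt{\eta\pi_l}\big\}\ge c\,\alpha B.\tag{5.7}$$

*Step 3: near $\beta^*$ the gradient changes at rate $O(\alpha)$.* Let $\mathcal B=\{v:\|v\|_2\le1,\ \|v\|_1\le\sqrt m\}$. We claim that, with probability at least $0.99$, every $v\in\mathcal B$ satisfies
$$\sum_{i\in I}(\mathbf x_i'v)^2\le\begin{cases}K(|I|+\alpha n),&I=N\text{ or }I=\{1,\dots,n\},\\[2pt] K\{|I|\log(en/|I|)+\alpha n\},&\text{every nonempty }I.\end{cases}\tag{5.8}$$

The set $\mathcal B$ lies in twice the convex hull of the $m$-sparse unit vectors (Plan and Vershynin, 2013, Lemma 3.1), so it suffices to treat such vectors. The first column of the design contributes at most $\sqrt{|I|}$ to the norm. A fixed $|I|\times m$ Gaussian matrix has operator norm at most $\sqrt{|I|}+\sqrt m+u$, except with probability $e^{-u^2/2}$. There are at most $e^{\alpha n}$ supports, $m\le\alpha n$, and $N$ is independent of the Gaussian columns. Take $u^2=4\alpha n$ for the first line of (5.8), and $u^2=4\alpha n+4|I|\log(en/|I|)$ for the second. Union bounds prove the claim, since $\alpha n\ge K_0$.

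Suppose now that a stationary point has $E_m(\hat\beta)\le R$. Let $\hat\xi_i$ be the subgradients of the loss in its stationarity equations. Put
$$\hat g=\frac1n\sum_i\hat\xi_i\mathbf x_i,\qquad h_i=\mathbf x_i'(\hat\beta-\beta^*),\qquad I=\{i:|h_i|>1/2\}.$$
Because $\rho'(u)/u$ is nonincreasing, $\rho'$ is 2-Lipschitz on $[1/2,\infty)$. The score also increases by at most 1 across $[-1/2,1/2]$. Since $|\epsilon_i|\ge1$, it follows that
$$|\hat\xi_i-\xi_i|\le4|h_i|\{\alpha+\mathbb I(i\in N)+\mathbb I(i\in I)\}.\tag{5.9}$$

If $I$ is nonempty, let $y=|I|/n$. We show that $y\log(e/y)\le\alpha$. Suppose not. Then (5.8) gives $y/4\le2KR^2y\log(e/y)$. Also $y\log(e/y)\le2\sqrt y$ gives $y>\alpha^2/4$, so $\log(e/y)\le4\log(1/\alpha)$. Together these imply
$$1\le32KR^2\log(1/\alpha)\le32Kc_2^2,$$
which is false for small $c_2$.

Thus the sums in (5.8) over $N$ and over $I$ are at most $K\alpha n$, and the full sum is at most $Kn$. Multiply (5.9) by $|\mathbf x_i'v|$ for a $q$-sparse unit vector $v$, and apply the Cauchy–Schwarz inequality to each of the three terms. This gives
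$$\|\hat g-g\|_{(q)}\le K\alpha R.\tag{5.10}$$

*Step 4: contradiction.* In the unpenalized case $\hat g=0$, so $\|g\|_{(q)}\le K\alpha R$.

In the penalized case, stationarity and (2.4) give $|\hat g_j|\le\lambda$ for all $j$. They also give $|\hat g_j|\ge\lambda-\alpha|\hat\beta_j|$ whenever $\hat\beta_j\ne0$. Since $\|\hat\beta-\beta^*\|_2\le R$, at least $3q/4$ coordinates of $\hat\beta_S$ are nonzero, and $\|\hat\beta\|_2\le3R$. By (5.6) and (5.10),
$$\tfrac12\lambda\sqrt q\le\|\hat g_S\|_2+3\alpha R\le15\sigma\sqrt q+K\alpha R.$$
Consequently
$$\|g\|_{(q)}\le\lambda\sqrt q+K\alpha R\le30\sigma\sqrt q+K\alpha R.$$
For large $K_0$, (5.6) shows that $30\sigma\sqrt q\le\frac12\|g\|_{(q)}$.

In both cases, then, $\|g\|_{(q)}\le Kc_2\alpha B$ with $K$ independent of $c_2$. This contradicts (5.7) when $c_2$ is small. The events used fail with total probability less than $0.1$. ∎

**Proof of Theorem 3.4.** Put $\gamma=G/\sqrt{K_0}$ and
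$$\pi_u=\frac\eta{\alpha\gamma},\qquad\pi_l=\frac\eta{\gamma^2},\qquad T=\gamma^2\sqrt{\alpha/\eta}.$$
For large $G$ we have $\eta\le\alpha\le1/4$, $T\ge2$, $p\ge d\ge K_0$ and $n\pi_u\ge n\pi_l=d/\gamma^2\ge K_0$. Moreover,
$$T\pi_u=\frac{T\sqrt{\eta\pi_l}}\alpha=\gamma\sqrt{\eta/\alpha}\le\frac1{\sqrt{\log(1/\alpha)}}\le1,\qquad T\pi_l=\sqrt{\alpha\eta}\le\alpha.$$
So Lemma 5.5 applies with $B=\gamma\sqrt{\eta/\alpha}$.

Let $U$ equal $T$ on $(0,\pi_u]$ and 1 elsewhere. Let $L$ equal $T$ on $(0,\pi_l]$ and 1 elsewhere. Then $\int_0^1U\le2$, and the distribution of Lemma 5.5 belongs to $\mathcal P$. Since $\pi_uT^2=\gamma^3\le1/\alpha$, the sum of the integrals in (3.1) is at most
$$\frac{\alpha^2(1+\pi_uT^2)}{\tau^2}+\frac\alpha{\tau^2}+\frac{2\pi_lT}\tau\le\frac{3\alpha}{\tau^2}+\frac{2\sqrt{\alpha\eta}}\tau.$$
The right side equals $\eta$ at $\tau=3\sqrt{\alpha/\eta}$. Hence $r(\eta)\le3\sqrt{\eta/\alpha}$, and so $B\ge cG\,r(\eta)$. The bound $r(\eta)\ge\sqrt{\eta/\alpha}$ follows from Lemma 5.1. ∎

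**Proof of Corollary 4.1.** (a) The envelopes are $U(w)=w^{-1/a}$ and $L(w)=w^{-1/b}$, so $\pi_\alpha\asymp\alpha^{b/(b-1)}$. Let $J_a(y)=\int_0^1H(yw^{-1/a})\,dw$. Direct integration gives $J_a(y)\asymp y^{\min\{a,2\}}$ for $y\le1$, and $J_a(y)\asymp y$ for $y\ge1$. Equation (3.1) reads
$$J_a(\alpha/\tau)+\pi_\alpha J_b(\pi_\alpha^{-1/b}/\tau)=s.$$
By (5.3), its root is within a factor 2 of the larger of the roots obtained from the two terms separately. Therefore, for $s\le1$,
$$r(s)\asymp s^{\theta_a}+\min\{1,s/\pi_\alpha\}^{\theta_b}.$$
In particular, $r(s)\ge c\min\{1,(s/\eta)^{\min\{\theta_a,\theta_b\}}R\}$ for $\eta\le s\le1$. It follows that $\underline r\ge c\min\{R,1/\sqrt{\log(e/\eta)}\}$. Theorems 3.1 and 3.2(b) give the result.

(b) By Markov's inequality, $\epsilon/2$ satisfies (a) with $a=b=k$, which gives the upper bound. For the lower bound take $U\equiv1$, and let $L$ equal $\alpha^{-1/(k-1)}$ on $(0,\alpha^{k/(k-1)}]$ and 1 elsewhere. Every member of $\mathcal P$ then satisfies the moment bound, and $\pi_\alpha=\alpha^{k/(k-1)}$. Lemma 5.1 gives $\underline r\ge\min\{R,1/\sqrt{\log(e/\eta)}\}$. ∎

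**Proof of Corollary 4.2.** The minimax rate follows from Corollary 4.1(a). Put
$$T=\eta^{-1/a}\alpha^{(2-b)/(2a-b)}=\eta^{-1/b}\alpha^{-2(a-1)/(2a-b)},\qquad\pi_u=T^{-a},\qquad\pi_l=T^{-b}.$$
Then $\eta^{-1/b}\le T\le\eta^{-1/a}$ and $\pi_u=\sqrt{\eta\pi_l}/\alpha$. Also $\pi_uT\le1$ and $\pi_lT\le\eta^{1-1/b}\le\alpha$. Since $n\eta^2\ge1$, we have
$$n\pi_u\ge n\pi_l\ge\eta^{b/a-2}\ge K_0$$
for small $\eta$. Thus Lemma 5.5 applies, and its distribution obeys the Pareto envelopes. For small $\eta$,
$$B=T^{1-a}=\alpha^{-(a-1)(2-b)/(2a-b)}\eta^{1-1/a}.\qquad∎$$
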